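# Sharp Rank Bounds for Two-stage Low-rank Preconditioners for Symmetric Positive Definite Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage preconditioners for symmetric positive definite (SPD) systems apply a base preconditioner and then remove extremal eigenvalues by a low-rank correction. We determine how much rank this order of operations costs relative to the best diagonal-plus-low-rank preconditioner. Suppose that some diagonal scaling of a matrix of order $n$ has condition number $\kappa$, apart from $k_1$ large and $k_2$ small outliers. For $c_1,c_2\ge1$, a base preconditioner chosen independently of the ranks can guarantee a condition number bounded in terms of $\kappa$ and $n$, after a correction of rank $c_1k_1+c_2k_2$, if and only if $1/c_1+1/c_2\le1$. Necessity holds for all semialgebraic classes of base preconditioners with $o(n^2)$ parameters, including sparse factorizations with adaptive patterns. Sufficiency is shown with a diagonal scaling whose bound is quadratic in $\kappa$, and no rank-independent choice has a smaller exponent. For diagonal scalings that may depend on $k=k_1+k_2$ but are continuous in the matrix, the least sufficient rank is exactly $2k$ when $n\ge4k$. For Jacobi scaling of sufficiently large matrices with at most $q\ge2$ nonzeros per row, it is exactly $(q-1)k_1+k_2$.

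**Keywords:** two-stage preconditioner; low-rank correction; diagonal scaling; extremal eigenvalues; lower bounds

## 1 Introduction

Consider the linear system

$$Ax=y,\tag{1}$$

where $A\in\mathbb R^{n\times n}$ is SPD. With an SPD preconditioner $P$, the standard bound on the number of conjugate gradient iterations is proportional to $\sqrt{\kappa(P^{-1}A)}$, where $\kappa$ denotes the ratio of the extreme eigenvalues. Diagonal scaling and low-rank correction are two of the simplest algebraic ways to reduce this ratio.

Diagonal scaling on its own is well understood. Forsythe and Straus [1] showed that the Jacobi choice $\operatorname{diag}(A)$ is optimal when the graph of $A$ is bipartite. Van der Sluis [2] showed that it is within a factor $q$ of optimal when $A$ has at most $q$ nonzeros per row. Jambulapati, Li, Musco, Sidford, and Tian [3] proved that it at worst squares the optimal condition number, and that this can happen.

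Low-rank correction of a fixed base preconditioner has also been studied extensively, from deflation [4] to randomized Nyström methods [5]. Optimal corrections are described by extremal eigenpairs [6, 7]. The joint choice of a structured term and a low-rank term has been considered for circulant and related algebras [8, 9], and minimum-rank decomposition into diagonal and semidefinite parts is NP-hard [10].

Dong, Jiang, Ng, Ciaramella, and Yin [11] combine the two tools in a fixed order. They apply Jacobi scaling and then correct *both* ends of the resulting spectrum, using a Chebyshev-filtered sketch for the lower end. Their Theorem 14 shows that the second stage approaches its oracle condition number as the extracted subspace becomes accurate. For a given rank, the remaining room for improvement in that condition number therefore lies in the first stage. They suggest that a stronger base preconditioner may leave fewer outliers, and they list adaptive rank selection as future work. This raises the question of how good one base preconditioner can be when the two tail ranks are selected afterward.

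We answer this question by comparison with the best diagonal scaling for each pair of ranks $(k_1,k_2)$. Theorem 12 shows that a rank-independent first stage can compete using rank $c_1k_1+c_2k_2$, where $c_1,c_2\ge1$, exactly when

$$\frac1{c_1}+\frac1{c_2}\le1.\tag{2}$$

In particular, the best common factor for the two tails is two. The lower bound allows any loss in the condition number that depends only on $n$ and the optimum. It also allows the first stage to come from any semialgebraic class with $o(n^2)$ parameters. The matching upper bound uses a diagonal matrix, which we call the balanced scaling. If $\kappa_k^*$ is the best condition number of a diagonal-plus-rank-$k$ preconditioner, one balanced scaling gives, for all $k$ simultaneously, at most

$$(k+1)^2(\kappa_k^*)^2\ \text{ with rank }2k,\qquad (2\kappa_k^*+1)^2\ \text{ with rank }3k.\tag{3}$$

The square is unavoidable for rank-independent choices from these classes. We further show that knowing $k$ does not reduce the rank $2k$ if the scaling must be continuous in $A$ and $n\ge4k$. Finally, we extend van der Sluis's theorem to the two-stage setting and find the exact rank that Jacobi scaling needs. To our knowledge, these rank thresholds are new. The comparisons in [1–3] concern the case $k=0$.

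Several ingredients have precedents. The dimension count in Lemma 4 is of the type used for matrix rigidity [12]. Theorem 5 realizes the rent-or-buy dilemma [13] in a matrix, and the curve (2) also occurs in that problem [14]. Theorem 6 adapts the two-block example that [3, Proposition 3] gives for Jacobi scaling. The balanced scaling minimizes a log-determinant divergence of Chebbi and Moakher [15] and is a relative of Forster's transform [16]. Theorem 15 uses the familiar averaging over roots of unity [17].

Section 2 fixes notation. Section 3 proves the lower bounds, and Section 4 matches them. Section 5 gives an iteration for the balanced scaling. Section 6 treats Jacobi scaling, and Section 7 concludes.

## 2 Preliminaries and notation

We first reduce the second stage to a ratio of eigenvalues and then specify the admissible first stages. Exact arithmetic is assumed throughout.

### 2.1 Spectral notation and effective condition numbers

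For SPD matrices $A$ and $M$, let $\lambda_i^\downarrow(A,M)$ and $\lambda_i^\uparrow(A,M)$ be the $i$th largest and $i$th smallest eigenvalues of $M^{-1}A$. We omit $M$ when $M=I$, and omit both arguments when they are clear. For $\ell_1+\ell_2<n$, define

$$\kappa_{\ell_1,\ell_2}(A;M)=\frac{\lambda^\downarrow_{\ell_1+1}(A,M)}{\lambda^\uparrow_{\ell_2+1}(A,M)},\qquad \kappa_\ell(A;M)=\min_{\ell_1+\ell_2=\ell}\kappa_{\ell_1,\ell_2}(A;M).$$

Set $\kappa_\ell=1$ for $\ell\ge n$. Then $\kappa_\ell$ is nonincreasing in $\ell$, and

$$\kappa_\ell(A;M)\ge\lambda^\downarrow_{\ell+1}/\lambda^\uparrow_{\ell+1}\qquad(\ell<n).\tag{4}$$

The following fact is a standard consequence of the Courant–Fischer theorem.

**Lemma 1** *For $\ell<n$, the minimum of $\kappa(P^{-1}A)$ over all SPD matrices $P=\alpha M+L$ with $\alpha>0$ and $\operatorname{rank}L\le\ell$ equals $\kappa_\ell(A;M)$.*

*Proof* Choose $\ell_1+\ell_2=\ell$ so that $L$ has at most $\ell_1$ positive and at most $\ell_2$ negative eigenvalues. Then $x^\top Px\le\alpha x^\top Mx$ on a subspace of codimension $\ell_1$, so $\lambda_{\max}(P^{-1}A)\ge\lambda^\downarrow_{\ell_1+1}/\alpha$. Likewise, $\lambda_{\min}(P^{-1}A)\le\lambda^\uparrow_{\ell_2+1}/\alpha$. Conversely, the oracle preconditioner of [11, Definition 9], applied to $M^{-1/2}AM^{-1/2}$ with $\alpha=\lambda^\uparrow_{\ell_2+1}$, maps the selected eigenvalues to one and divides the others by $\alpha$. It attains $\kappa_{\ell_1,\ell_2}$. □

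The two-stage preconditioner of [11] has this form. A lower bound on $\kappa_\ell$ therefore applies to it for every filter, degree, and sketch.

Our benchmarks are

$$\kappa^*_{k_1,k_2}(A)=\inf_D\kappa_{k_1,k_2}(A;D),\qquad\kappa_k^*(A)=\min_{k_1+k_2=k}\kappa^*_{k_1,k_2}(A),$$

where $D$ ranges over positive diagonal matrices and $k_1+k_2<n$. They are invariant under diagonal congruence, and

$$\kappa^*_{k_2,k_1}(A^{-1})=\kappa^*_{k_1,k_2}(A).\tag{5}$$

For every $t>\kappa^*_{k_1,k_2}(A)$, the spectral theorem gives a positive diagonal $E$ and matrices $L_1,L_2\succeq0$ with

$$E-L_2\preceq A\preceq tE+L_1,\qquad\operatorname{rank}L_i\le k_i.\tag{6}$$

The next lemma turns a count of outliers into a lower bound.

**Lemma 2** *Let $n\ge2N$, $\nu=\lambda^\uparrow_N(A,M)$, and $G\ge1$. Suppose that $M^{-1}A$ has at least $u$ eigenvalues in $[G\nu,\infty)$ and at least $v$ in $(0,\nu/G]$, where $u,v\ge0$ and $1\le u+v\le N$. Then $\kappa_{u+v-1}(A;M)\ge G$.*

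*Proof* Let $\ell_1+\ell_2=u+v-1$. Both indices are less than $N$, so $\lambda^\uparrow_{\ell_2+1}\le\nu\le\lambda^\downarrow_{\ell_1+1}$. Either $\ell_1<u$, in which case $\lambda^\downarrow_{\ell_1+1}\ge G\nu$, or $\ell_2<v$, in which case $\lambda^\uparrow_{\ell_2+1}\le\nu/G$. □

### 2.2 Classes of base preconditioners

A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. We use the following standard facts [18, Chapters 2, 4, and 6].

- **(S1)** Closures, and images under semialgebraic maps, are semialgebraic and have no larger dimension than the original set.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S3)** If a semialgebraic family is indexed by a set of dimension $d$ and its members have dimension at most $d'$, then its union has dimension at most $d+d'$.
- **(S4)** A semialgebraic subset of $\mathbb R^m$ of dimension less than $m$ has Lebesgue measure zero.

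**Definition 3** A *base class with defect $e$* is either the set of positive diagonal matrices of order $n$, with $e=0$, or a semialgebraic set $\mathcal M$ of SPD matrices of order $n$ and dimension at most $d$, with $e=\lfloor\sqrt d\rfloor$.

For example, the SPD matrices $R^\top R$ for which $R\in\mathbb R^{n\times n}$ has at most $d$ nonzeros, in arbitrary positions, form a class of dimension at most $d$. The same holds for SPD matrices whose inverses have at most $d$ nonzeros. Inverting all members of a class, or applying one symmetric permutation to them, gives a base class with the same defect.

## 3 Lower bounds for the first stage

Throughout this section, $\mathcal M$ is a base class with defect $e$. We write $A_r$ for the leading $r\times r$ block of a square matrix, and $X_r$ for the first $r$ rows of a tall matrix.

### 3.1 A separation that survives preconditioning

A generic low-rank term separates the spectrum into two groups. The eigenspaces available in $\mathcal M$ are too few to align with this term, so the separation persists except in at most $2e$ directions.

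**Lemma 4** *Let $e<k$ and $k+e<p\le n$. There is a set of matrices $X\in\mathbb R^{p\times k}$, called transversal, that has full measure and is invariant under right multiplication by invertible matrices. For each transversal $X$, the block $X_k$ is nonsingular, and there is $\gamma>0$ with the following property. If $k+e<r\le p$ and an SPD matrix $A$ of order $n$ satisfies*

$$\omega X_rX_r^\top\preceq A_r\preceq\omega(X_rX_r^\top+\delta I)$$

*for some $\omega,\delta>0$, then*

$$\lambda^\downarrow_{k-e}(A,M)\ge\frac\gamma\delta\,\lambda^\uparrow_{r-k-e}(A,M)\qquad\text{for all }M\in\mathcal M.\tag{7}$$

*Proof* Fix $r$. For each $M\in\mathcal M$, there are an orthogonal projector $\Pi$ of rank $k$ and a number $\sigma>0$ such that

$$\Pi M_r\Pi\preceq\sigma\Pi,\qquad M_r\succeq\sigma(I-\Pi).\tag{8}$$

Indeed, take $\sigma=\lambda_k^\uparrow(M_r)$ and project onto eigenvectors for the $k$ smallest eigenvalues. By (S2), a projector satisfying (8) can be selected semialgebraically in $M$. For the diagonal class, select a coordinate projector. Let $\mathcal P_r$ be the closure of the set of selected projectors. It is a compact set of rank-$k$ orthogonal projectors. It is finite in the diagonal case, and by (S1) we have $\dim\mathcal P_r<(e+1)^2$ in both cases.

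For fixed $\Pi$, the condition $\operatorname{rank}(\Pi X_r)<k-e$ says that, in a suitable basis, a $k\times k$ block of $X_r$ has corank at least $e+1$. This condition has codimension $(e+1)^2$. By (S3) and (S4), almost every $X$ therefore satisfies

$$\operatorname{rank}(\Pi X_r)\ge k-e\qquad\text{for all }k+e<r\le p\text{ and }\Pi\in\mathcal P_r.\tag{9}$$

Call $X$ transversal if (9) holds and $X_k$ is nonsingular. Both conditions have the stated invariance.

Fix a transversal $X$, and let $Z$ be an orthonormal basis matrix of $\ker X_r^\top$. By (9), $\operatorname{range}(\Pi)\cap\ker X_r^\top$ has dimension at most $e$. Hence $(I-\Pi)Z$ has rank at least $r-k-e$. By compactness, there is $\eta>0$, independent of $r$ and $\Pi\in\mathcal P_r$, such that the decreasingly ordered singular values satisfy

$$\sigma_{k-e}(X_r^\top\Pi)^2\ge\eta,\qquad\sigma_{r-k-e}\big((I-\Pi)Z\big)^2\ge\eta.$$

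Now let $M\in\mathcal M$, with its selected $\Pi$ and a corresponding $\sigma$. On a subspace of $\operatorname{range}(\Pi)$ of dimension $k-e$,

$$x^\top A_rx\ge\omega\eta\|x\|_2^2\ge\frac{\omega\eta}{\sigma}\,x^\top M_rx.$$

On a subspace of $\ker X_r^\top$ of dimension $r-k-e$,

$$x^\top A_rx\le\omega\delta\|x\|_2^2\le\frac{\omega\delta}{\eta}\|(I-\Pi)x\|_2^2\le\frac{\omega\delta}{\eta\sigma}\,x^\top M_rx.$$

Extend these vectors by zeros and apply the Courant–Fischer theorem. Dividing the two eigenvalue bounds gives (7) with $\gamma=\eta^2$. □

### 3.2 Base preconditioners chosen before the ranks

We now construct a matrix that admits two good preconditioners, one correcting only large eigenvalues and one correcting only small ones. No single first stage competes with both at all ranks without paying for both.

**Theorem 5** *Let $a,b>e$ and $n\ge2(a+b)$, and let $F:[1,\infty)\to[1,\infty)$ be nondecreasing. There is an SPD matrix $A$, with at most $2(a+b)$ nonzeros per row and $\kappa^*_{a,0}(A)=1$, such that every $M\in\mathcal M$ satisfies at least one of*

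$$\kappa_{a+b-2e-1}(A;M)>F\big(\kappa^*_{a,0}(A)\big),\tag{10}$$

$$\kappa_{a+j-2e-2}(A;M)>F\big(\kappa^*_{0,j}(A)\big)\quad\text{for some }e<j\le b.\tag{11}$$

*Proof* Let $N=a+b$. Take a transversal $2N\times a$ matrix with constant $\gamma$, and append zero rows to obtain $X\in\mathbb R^{n\times a}$. Set

$$A=XX^\top+\Delta,\qquad\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n),\qquad0<\delta_1\le\dots\le\delta_n\le1.$$

The scaling $D=\Delta$ shows that $\kappa^*_{a,0}(A)=1$.

We first examine the scaling $D=I$. Since $X_a$ is nonsingular, there is $\xi\in(0,1]$, depending only on $X$, with

$$\|X^\top x\|_2^2+\sum_{i>a}x_i^2\ge\xi\|x\|_2^2\qquad(x\in\mathbb R^n).$$

If $x_{a+1}=\dots=x_{a+j}=0$, then $x^\top Ax$ is at least $\delta_{a+j+1}$ times the left-hand side. Thus

$$\lambda^\uparrow_{j+1}(A)\ge\xi\,\delta_{a+j+1}\qquad(0\le j<n-a).\tag{12}$$

It follows that $\kappa^*_{0,j}(A)\le C/\delta_{a+j+1}$, where $C=(1+\|X\|_2^2)/\xi$.

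We next choose $\Delta$. Take $\delta_{N+1}=\dots=\delta_n$ so small that $\gamma/\delta_n>F(1)$. For $j=b,b-1,\dots,1$, take $\delta_{a+j}\le\delta_{a+j+1}$ so small that

$$G_j:=\sqrt{\gamma/\delta_{a+j}}>F(C/\delta_{a+j+1}).$$

Finally, set $\delta_1=\dots=\delta_a=\delta_{a+1}$. Then $G_j>F(\kappa^*_{0,j}(A))$.

Let $M\in\mathcal M$, and put $\nu=\lambda^\uparrow_N(A,M)$ and $f=\lambda^\downarrow_{a-e}(A,M)/\nu$. Lemma 4 with $r=2N$ gives $f\ge\gamma/\delta_n>F(1)$, because $2N-a-e\ge N$. For $e<j\le b$, the same lemma with $r=a+j$ gives $f\nu\ge G_j^2\lambda^\uparrow_{j-e}(A,M)$. Consequently,

$$f\le G_j\quad\Longrightarrow\quad\lambda^\uparrow_{j-e}(A,M)\le\nu/f.\tag{13}$$

If $f\le G_b$, then Lemma 2 with $G=f$, $u=a-e$, and $v=b-e$ proves (10).

Otherwise, let $j$ be the smallest index in $\{e+1,\dots,b\}$ with $f>G_j$. At least $j-1-e$ eigenvalues are at most $\nu/f$. This is vacuous for $j=e+1$, and otherwise follows from (13) at index $j-1$. Lemma 2 now gives $\kappa_{a+j-2e-2}(A;M)\ge f>G_j$, which proves (11). □

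Theorem 5 concerns every member of $\mathcal M$, so it does not matter how $M$ is computed. The next result shows that additional rank cannot prevent a quadratic loss in the condition number.

**Theorem 6** *Let $N=\lfloor n/2\rfloor$ and $e<m<N-e$. There is $\gamma>0$ such that, for every $t>1$, some SPD matrix $A$ satisfies $\kappa^*_{0,0}(A)\le t$, $\kappa^*_{m,m}(A)=1$, and*

$$\kappa_{m-e-1}(A;M)\,\kappa_{N-m-e-1}(A;M)\ge\gamma(t-1)^2\qquad\text{for all }M\in\mathcal M.$$

*Proof* Choose $U\in\mathbb R^{N\times m}$ transversal for $\mathcal M$. Choose $W\in\mathbb R^{N\times(N-m)}$ transversal for the class obtained by exchanging the first two blocks of $N$ coordinates. By invariance, both may be taken with orthonormal columns. Define

$$A=\big(I_N+(t-1)UU^\top\big)\oplus t^{-1}\big(I_N+(t-1)WW^\top\big)\oplus I_{n-2N}.$$

The eigenvalues $t$ and $1/t$ each have multiplicity $m$, and all others equal one. Thus $\kappa^*_{m,m}(A)=1$. Rescaling the second block by $t$ shows that $\kappa^*_{0,0}(A)\le t$.

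Apply Lemma 4 to each of the first two blocks, with $\delta=1/(t-1)$. For constants $\gamma_1,\gamma_2>0$ independent of $t$ and $M$, the eigenvalues of $M^{-1}A$ satisfy

$$\lambda^\downarrow_{m-e}\ge\gamma_1(t-1)\lambda^\uparrow_{N-m-e},\qquad\lambda^\downarrow_{N-m-e}\ge\gamma_2(t-1)\lambda^\uparrow_{m-e}.$$

Multiply these inequalities and use (4). □

### 3.3 Continuous base preconditioners

One might try to escape Theorem 5 by fixing the rank before the first stage. A topological obstruction then arises for every choice that depends continuously on the matrix.

**Theorem 7** *Let $a,b>e$ and $n\ge2(a+b)$. There are $c,t_0>0$ with the following property. For every continuous map $A\mapsto M(A)\in\mathcal M$ on the SPD matrices and every $t\ge t_0$, there is an SPD matrix $A$ with $\kappa(A)\le t$ such that*

$$\min\{\kappa^*_{a,0}(A),\kappa^*_{0,b}(A)\}=1,\qquad\kappa_{a+b-2e-1}\big(A;M(A)\big)\ge c\sqrt t.$$

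*Proof* Let $N=a+b$. A Gaussian matrix $X\in\mathbb R^{n\times a}$ is almost surely transversal for $\mathcal M$, and $\operatorname{range}(X_N)$ is uniformly distributed. Hence almost every $a$-dimensional subspace of $\mathbb R^N$ equals $\operatorname{range}(X_N)$ for some transversal $X$. The analogous statement holds for $b$-dimensional subspaces and the class $\mathcal M^{-1}$ of inverses. Orthogonal complementation preserves the uniform distribution. We can therefore choose

$$X=\begin{bmatrix}X_N\\X'\end{bmatrix}\in\mathbb R^{n\times a},\qquad Y=\begin{bmatrix}Y_N\\Y'\end{bmatrix}\in\mathbb R^{n\times b},$$

transversal for $\mathcal M$ and $\mathcal M^{-1}$, respectively, with $[X_N,Y_N]$ orthogonal. Let $\gamma\le1$ be a constant valid for both, and let $0<\delta\le\gamma$. Write $X(s)$ and $Y(s)$ for the matrices obtained by multiplying $X'$ and $Y'$ by $s$. Observe that

$$K:=\delta I_N+X_NX_N^\top=\delta(1+\delta)\big(\delta I_N+Y_NY_N^\top\big)^{-1}.$$

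The following three segments thus form a continuous path of SPD matrices:

$$\begin{aligned}
&\delta I+X(s)X(s)^\top,&&s\text{ decreasing from }1\text{ to }0,\\
&K\oplus sI_{n-N},&&s\text{ increasing from }\delta\text{ to }1+\delta,\\
&\delta(1+\delta)\big(\delta I+Y(s)Y(s)^\top\big)^{-1},&&s\text{ increasing from }0\text{ to }1.
\end{aligned}$$

We have $\kappa^*_{a,0}=1$ on the first two segments and $\kappa^*_{0,b}=1$ on the third. Throughout, $\kappa(A)\le C/\delta$ with $C=1+\max\{\|X\|_2^2,\|Y\|_2^2\}$.

Using the eigenvalues of $M(A)^{-1}A$, define the continuous functions

$$f=\lambda^\downarrow_{a-e}/\lambda^\uparrow_N,\qquad g=\lambda^\uparrow_N/\lambda^\uparrow_{b-e},$$

and put $G=\sqrt{\gamma/\delta}\ge1$. On the first two segments, $A_N=K$, so Lemma 4 with $r=N$ gives $fg\ge G^2$. On the third, $(A^{-1})_N=K^{-1}$. Applying the lemma to $A^{-1}$ and $\mathcal M^{-1}$, and taking reciprocals of eigenvalues, gives the same inequality.

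At the initial point, Lemma 4 with $r=n$ gives $\lambda^\downarrow_{a-e}\ge G^2\lambda^\uparrow_{n-a-e}$. Since $n-a-e\ge N$, we obtain $f\ge G$. At the final point, its application to the inverse gives $\lambda^\uparrow_{b+e+1}\ge G^2\lambda^\uparrow_{b-e}$. Since $b+e+1\le N$, we obtain $g\ge G$.

The sets $\{f\ge G\}$ and $\{g\ge G\}$ are closed, nonempty, and cover the connected path. They therefore intersect. At a common point, Lemma 2 gives $\kappa_{a+b-2e-1}\ge G$. Taking $\delta=C/t$ proves the claim with $t_0=C/\gamma$ and $c=\sqrt{\gamma/C}$. □

## 4 Balanced diagonal scaling

We now construct one first stage that is diagonal, continuous, and independent of the ranks, and that matches these lower bounds.

### 4.1 Construction

Jacobi scaling normalizes the diagonal of the scaled matrix $B$. A single large eigenvalue can dominate all of these diagonal entries. We instead normalize the diagonal of a bounded function of $B$.

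**Definition 8** Let $\beta>0$. A positive diagonal matrix $D$ is *$\beta$-balanced* for $A$ if $B=D^{-1/2}AD^{-1/2}$ satisfies

$$\big[B(B+\beta I)^{-1}\big]_{ii}=\frac1{1+\beta},\qquad i=1,\dots,n.\tag{14}$$

In other words, all ridge leverage scores of $B$ equal those of the identity.

**Proposition 9** *Every SPD matrix $A$ has a unique $\beta$-balanced scaling $D_\beta(A)$, and it depends real analytically on $A$. If $B$ satisfies (14), then $B^{-1}$ satisfies (14) with $1/\beta$ in place of $\beta$.*

*Proof* Write $D=\operatorname{diag}(\exp z_1,\dots,\exp z_n)$ and consider

$$\Phi(z)=\log\det(A+\beta D)-\frac\beta{1+\beta}\sum_iz_i.$$

Let $H=\beta(B+\beta I)^{-1}$, so that $0\prec H\prec I$. Differentiation gives

$$\partial_i\Phi=H_{ii}-\frac\beta{1+\beta},\qquad\nabla^2\Phi=H\circ(I-H),$$

where $\circ$ is the entrywise product. The stationary points are precisely the solutions of (14). The Hessian is positive definite by the Schur product theorem.

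Expand $\det(A+\beta D)$ in principal minors of $A$. All terms are positive, and retaining the term containing exactly those $\exp z_i$ with $z_i>0$ yields

$$\Phi(z)\ge\frac{\min\{1,\beta\}}{1+\beta}\|z\|_1-C(A,\beta).$$

Hence $\Phi$ has exactly one stationary point. The implicit function theorem gives analyticity. The last assertion follows from $B^{-1}(B^{-1}+\beta^{-1}I)^{-1}=H$. □

### 4.2 Condition-number analysis

The main estimate needs only one inequality in (14). It uses that inequality twice: once to compare with an arbitrary competing scaling, and once to show that the dominant eigenspace is spread over many coordinates.

**Lemma 10** *Let $B$ be SPD with $[B(B+\beta I)^{-1}]_{ii}\le1/(1+\beta)$ for all $i$, and let $\kappa=\kappa^*_{k_1,k_2}(B)$. For every integer $m>k_2/\beta$ with $k_1+m\le n$,*

$$\lambda^\downarrow_{k_1+m}(B)\le\frac{m\kappa+k_2}{m-k_2/\beta}.$$

*Proof* Fix $t>\kappa$. By (5) and (6), applied to $B^{-1}$, there are a positive diagonal $V=\operatorname{diag}(v_i)$ and matrices $L_1,L_2\succeq0$ with

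$$t^{-1}V-L_1\preceq B^{-1}\preceq V+L_2,\qquad\operatorname{rank}L_i\le k_i.\tag{15}$$

Set $T=B(B+\beta I)^{-1}=(I+\beta B^{-1})^{-1}$ and $S=(I+\beta V)^{1/2}$. Let $\Pi$ be the orthogonal projector onto the range of $S^{-1}L_2S^{-1}$. The upper bound in (15) gives

$$STS\succeq\big(I+\beta S^{-1}L_2S^{-1}\big)^{-1}\succeq I-\Pi.$$

Taking diagonal entries, we obtain $(1+\beta v_i)/(1+\beta)\ge1-\Pi_{ii}$. Thus

$$v_i\ge1-\frac{1+\beta}\beta\,\Pi_{ii},\qquad\sum_i\Pi_{ii}\le k_2.\tag{16}$$

Let $\theta=\lambda^\downarrow_{k_1+m}(B)$. The span of $k_1+m$ dominant eigenvectors meets $\ker L_1$ in dimension at least $m$. Let $Q$ be the orthogonal projector onto an $m$-dimensional subspace of this intersection. Then $T\succeq\frac{\theta}{\theta+\beta}Q$, so

$$0\le Q_{ii}\le\frac{1+\beta/\theta}{1+\beta},\qquad\sum_iQ_{ii}=m.\tag{17}$$

The lower bound in (15) gives $\operatorname{tr}(QV)\le t\operatorname{tr}(QB^{-1})\le mt/\theta$. Combining this with (16) and (17),

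$$\frac{mt}\theta\ge\sum_iQ_{ii}v_i\ge m-\frac{1+\beta}\beta\sum_iQ_{ii}\Pi_{ii}\ge m-\frac{k_2}\beta-\frac{k_2}\theta.$$

Solve for $\theta$ and let $t$ decrease to $\kappa$. □

**Theorem 11** *Let $A$ be SPD, $\beta>0$, and $\kappa=\kappa^*_{k_1,k_2}(A)$. Let $m_1>k_2/\beta$ and $m_2>\beta k_1$ be integers, and put $\ell=k_1+k_2+m_1+m_2-2$. Then*

$$\kappa_\ell\big(A;D_\beta(A)\big)\le\frac{m_1\kappa+k_2}{m_1-k_2/\beta}\cdot\frac{m_2\kappa+k_1}{m_2-\beta k_1}.\tag{18}$$

*Proof* The right-hand side is at least one, so we may assume $\ell<n$. Let $B$ be the balanced matrix. Lemma 10 bounds $\lambda^\downarrow_{k_1+m_1}(B)$ by the first factor. By Proposition 9 and (5), the lemma also applies to $B^{-1}$, with parameter $1/\beta$ and with $k_1,k_2$ exchanged. It bounds $1/\lambda^\uparrow_{k_2+m_2}(B)$ by the second factor. Take $\ell_i=k_i+m_i-1$. □

For $\beta=1$, $m_1=k_2+1$, and $m_2=k_1+1$, the rank is $2k$ with $k=k_1+k_2$. The bound is then at most $(2k_1+1)(2k_2+1)\kappa^2\le(k+1)^2\kappa^2$. For $m_1=2k_2+1$ and $m_2=2k_1+1$, the rank is $3k$ and each factor is at most $2\kappa+1$. This proves (3).

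### 4.3 The attainable rank factors

For each $n$, let $\mathcal M_n$ be a semialgebraic class of SPD matrices of order $n$ that contains the positive diagonal matrices. Call $(c_1,c_2)\in[1,\infty)^2$ *attainable* if there are maps $A\mapsto M_n(A)\in\mathcal M_n$ and nondecreasing functions $F_n:[1,\infty)\to[1,\infty)$ such that

$$\kappa_{\lfloor c_1k_1+c_2k_2\rfloor}\big(A;M_n(A)\big)\le F_n\big(\kappa^*_{k_1,k_2}(A)\big)\tag{19}$$

for all $n$, all SPD matrices $A$ of order $n$, and all $k_1+k_2<n$. No regularity or efficiency is required of $M_n$.

**Theorem 12** *Assume that $\dim\mathcal M_n=o(n^2)$.*

1. *A pair $(c_1,c_2)\in[1,\infty)^2$ is attainable if and only if $1/c_1+1/c_2\le1$.*
2. *Every attainable pair is attained by a balanced scaling with $F_n(t)=C_nt^2$. If $1/c_1+1/c_2<1$, then $C_n$ can be chosen independently of $n$.*
3. *Whenever (19) holds, $\liminf_{t\to\infty}F_n(t)/t^2>0$ for all sufficiently large $n$.*

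*Proof* Condition (2) is equivalent to $(c_1-1)(c_2-1)\ge1$. Suppose that it holds, and set

$$\rho=\sqrt{(c_1-1)(c_2-1)},\qquad\beta=\sqrt{\frac{c_1-1}{c_2-1}}.$$

Apply Theorem 11 with $m_1=\lfloor\rho k_2/\beta\rfloor+1$ and $m_2=\lfloor\rho\beta k_1\rfloor+1$. Then $\ell\le c_1k_1+c_2k_2$. For each $n$ there are finitely many pairs $(k_1,k_2)$, so (18) is at most $C_n\kappa^2$. If $\rho>1$, then $k_2/m_1<\beta/\rho$ and $k_1/m_2<1/(\rho\beta)$ bound (18) by

$$\frac{(\rho\kappa+\beta)(\rho\kappa+1/\beta)}{(\rho-1)^2}.$$

This proves sufficiency, with the functions stated in part 2.

For necessity, suppose that $(c_1-1)(c_2-1)<1$. Choose $\beta>c_1-1$ with $(c_2-1)\beta<1$, and let $a=\lfloor n/(2+2\beta)\rfloor$ and $b=\lfloor\beta a\rfloor$. The defect of $\mathcal M_n$ is $e=o(n)$. For large $n$, we therefore have $a,b>e$ and

$$c_1a\le a+b-2e-1,\qquad c_2j\le j+(c_2-1)b\le a+j-2e-2\quad(j\le b).$$

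Both alternatives of Theorem 5, applied with $F=F_n$, contradict (19).

For part 3, take $m=e+1$ in Theorem 6. For large $n$, we have $(c_1+c_2)m\le\lfloor n/2\rfloor-m-e-1$. Applying (19) at $(0,0)$ and at $(m,m)$ gives $F_n(t)F_n(1)\ge\gamma(t-1)^2$ for all $t>1$. □

For continuous diagonal scalings, the threshold is exact at each individual rank.

**Corollary 13** *Let $k\ge1$ and $n\ge4k$. There is a continuous positive diagonal scaling $A\mapsto D(A)$, possibly depending on $k$ and $\ell$, with*

$$\sup\{\kappa_\ell(A;D(A)):\ \kappa_k^*(A)=1\}<\infty$$

*if and only if $\ell\ge2k$.*

*Proof* Necessity is Theorem 7 with $a=b=k$ and $e=0$. Sufficiency follows from Proposition 9 and (3). □

## 5 Implementation

The balance equations need not be solved exactly. For $D=\operatorname{diag}(d_i)$, define

$$s_i(D)=\frac1{[(A+\beta D)^{-1}]_{ii}}-\beta d_i=\min_{x:\,x_i=1}\Big(x^\top Ax+\beta\sum_{j\ne i}d_jx_j^2\Big).\tag{20}$$

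The left-hand side of (14) equals $s_i/(s_i+\beta d_i)$, so balance means $d_i=s_i(D)$. The minimum in (20) shows that $s_i$ is nondecreasing in $D$ and that

$$\frac1{(A^{-1})_{ii}}\le s_i(D)\le A_{ii},\qquad s_i(D/\omega)\ge s_i(D)/\omega\quad(\omega\ge1).\tag{21}$$

Algorithm 1 uses these properties to approach balance from the Jacobi scaling.

---

**Algorithm 1** Approximately balanced scaling

**Require:** SPD matrix $A$, parameters $\beta>0$ and $\omega>1$, and a bound $R\ge\max_iA_{ii}(A^{-1})_{ii}$, such as $R=\kappa(A)$.
**Ensure:** Positive diagonal base preconditioner $D$.

1. Set $D=\operatorname{diag}(A)$.
2. Repeat $\lceil\log R/\log\omega\rceil$ times: evaluate all $s_i(D)$, and then set $d_i\leftarrow\max\{d_i/\omega,\ s_i(D)\}$ for all $i$.
3. Return $D$.

---

**Proposition 14** *The output of Algorithm 1 satisfies $s_i(D)\le d_i\le\omega s_i(D)$ for all $i$. With the notation of Theorem 11 and $m_2>\omega\beta k_1$,*

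$$\kappa_\ell(A;D)\le\omega\cdot\frac{m_1\kappa+k_2}{m_1-k_2/\beta}\cdot\frac{m_2\kappa+k_1}{m_2-\omega\beta k_1}.$$

*Proof* We claim that after $j$ steps,

$$s_i(D)\le d_i\le\max\{\omega^{-j}A_{ii},\ \omega s_i(D)\}.$$

This holds initially. If it holds for $D$, then the next iterate $D'$ satisfies $D/\omega\preceq D'\preceq D$. Hence $s_i(D)/\omega\le s_i(D')\le s_i(D)\le d_i'$. Moreover, $d_i'\le\max\{\omega^{-j-1}A_{ii},s_i(D)\}$, which completes the induction. At termination, $\omega^{-j}A_{ii}\le s_i(D)$ by (21), proving the first assertion.

For $B=D^{-1/2}AD^{-1/2}$, the diagonal entries of $B(B+\beta I)^{-1}$ therefore lie in $[1/(1+\omega\beta),1/(1+\beta)]$. Lemma 10 applies to $B$ with parameter $\beta$, and to $(\omega B)^{-1}$ with parameter $1/(\omega\beta)$. The proof of Theorem 11 now gives the bound. □

The output can serve as the base preconditioner in [11, Algorithm 2]. Each step requires the diagonal of an inverse, so this direct implementation is much more expensive than Jacobi scaling. It shows that the upper bounds are constructive. We do not claim that it reduces the total solution time.

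## 6 The Jacobi base preconditioner

We finally determine the rank needed by the first stage used in [11]. Write $J=\operatorname{diag}(A)$.

### 6.1 Sparse matrices

**Theorem 15** *Let $q\ge2$ and $\ell=(q-1)k_1+k_2<n$. If the graph of the SPD matrix $A$ is $q$-colorable, in particular if $A$ has at most $q$ nonzeros per row, then*

$$\kappa_{0,\ell}(A;J)\le1+(q-1)\,\kappa^*_{k_1,k_2}(A).\tag{22}$$

*If $\ell\ge1$ and $n\ge2(qk_1+k_2)$, then $\kappa_{\ell-1}(A;J)$ is unbounded over SPD matrices with at most $q$ nonzeros per row and $\kappa^*_{k_1,k_2}(A)=1$.*

*Proof* Assign a distinct $q$th root of unity to each color, and let $Z$ be the resulting diagonal unitary matrix. Entrywise summation gives

$$qJ=\sum_{r=0}^{q-1}(Z^r)^*AZ^r.$$

In particular, $A\preceq qJ$. Let $t>\kappa^*_{k_1,k_2}(A)$, and take $E,L_1,L_2$ from (6). The conditions $L_2x=0$ and $L_1Z^rx=0$ for $1\le r<q$ define a subspace of $\mathbb C^n$ of codimension at most $\ell$. Since $Z$ commutes with $E$, on this subspace we have

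$$q\,x^*Jx\le x^*Ax+(q-1)t\,x^*Ex\le\big(1+(q-1)t\big)x^*Ax.$$

Thus $\lambda^\uparrow_{\ell+1}(A,J)\ge q/(1+(q-1)t)$. Together with $\lambda_1^\downarrow(A,J)\le q$, this proves (22) as $t$ decreases to $\kappa^*_{k_1,k_2}(A)$.

For sharpness, let $K_r=\varepsilon I_r+(1-\varepsilon)\mathbf 1\mathbf 1^\top$ with $0<\varepsilon<1$. Let $A$ be the direct sum of $k_1$ copies of $K_q$, $k_2$ copies of $K_2$, and an identity block. Dividing these blocks by $\varepsilon$, $2-\varepsilon$, and $1$, respectively, shows that $\kappa^*_{k_1,k_2}(A)=1$. However, $J=I$, the eigenvalue $\varepsilon$ has multiplicity $\ell$, and the other $n-\ell\ge\ell$ eigenvalues are at least one. By (4), $\kappa_{\ell-1}(A;J)\ge1/\varepsilon$. □

For bipartite graphs, such as that of the five-point stencil, (22) gives $\kappa_{0,k}(A;J)\le1+\kappa_k^*(A)$. In this case, Jacobi scaling followed by an exact lower-tail correction is within an additive one of the best diagonal-plus-rank-$k$ preconditioner. For general sparse matrices, Jacobi scaling can turn each large outlier into $q-1$ small ones, whereas the balanced scaling needs a rank factor of two regardless of $q$.

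### 6.2 Dense matrices

Without sparsity, one large outlier can make the Jacobi first stage ineffective at every nontrivial rank.

**Example 16** Let $n\ge3$, $0<\varepsilon<1$, and

$$A=\mathbf 1\mathbf 1^\top+\operatorname{diag}(\varepsilon^n,\varepsilon^{n-1},\dots,\varepsilon).$$

Then $\kappa^*_{1,0}(A)=1$. The derivation of (12), with $a=1$, and interlacing give

$$\xi\varepsilon^{n-j}\le\lambda_j^\uparrow(A)\le\varepsilon^{n-j}\qquad(j<n),$$

where $\xi\in(0,1]$ is independent of $\varepsilon$. Also, $\lambda_n^\uparrow(A)\ge n$. Consecutive eigenvalues therefore have ratio at least $\xi/\varepsilon$. Since $I\preceq J\preceq2I$,

$$\kappa_{n-2}(A;J)\ge\frac{\xi}{2\varepsilon}.$$

In contrast, Theorem 11 with $\beta=1$, $m_1=1$, and $m_2=2$ gives $\kappa_2(A;D_1(A))\le3$ for every $\varepsilon$.

## 7 Conclusion

We have determined how closely a two-stage preconditioner can approach the best diagonal-plus-low-rank preconditioner. When the first stage is chosen independently of the ranks from a semialgebraic class with $o(n^2)$ parameters, the two rank factors must satisfy $1/c_1+1/c_2\le1$, and a quadratic loss in the condition number is unavoidable. Balanced diagonal scalings attain both limits. For $n\ge4k$, continuity alone forces a diagonal first stage to use rank $2k$. Jacobi scaling needs exactly $(q-1)k_1+k_2$ on sufficiently large matrices with at most $q\ge2$ nonzeros per row.

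These are worst-case statements. They do not restrict a first stage that is both rank-dependent and discontinuous, or one that uses on the order of $n^2$ parameters. We have not determined whether the factor $(k+1)^2$ in (3) can be replaced by a constant at rank exactly $2k$ by a different scaling.
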